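# Multiple-Output Channel Simulation with Separate Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-output channel simulation, an encoder who knows $P$ sends a prefix-free codeword from which $n$ exactly i.i.d. samples of $P$ are generated, without common randomness. The schemes of Choi and Li end with a random shuffle, so one decoder must hold all the outputs. We let the codeword be broadcast to separate decoders with $m$ outputs each. For $m=1$, we find the asymptotically optimal worst-case expected length, with its leading constant, for all four classes that they considered. In nats, it is $\frac{(1+\lambda)^2}{\lambda}(c\lambda n\ln n)^{1/(1+\lambda)}$ for integer distributions with tail at most $cx^{-\lambda}$, and $\frac{1}{2\lambda}\ln^2 n$ for tail at most $ce^{-\lambda x}$. For uniformly bounded non-increasing pdfs, on $[0,1]$ or under a power law tail bound, it is $J\sqrt{2n\ln n}$, where $J=\sup_f\int\sqrt{-f'}$. These lengths are below Choi and Li's bounds for a single decoder. For the pdf classes, we also find the constant when $m\le n^\alpha$ with $\alpha<1/2$, where the exponent $1/2$ remains optimal. When $m\ge\sqrt n$, the optimal length is $(n^2/m)^{1/3}$ up to a polylogarithmic factor.

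## I. Introduction

The multiple-output channel simulation problem was introduced by Choi and Li [1]. An encoder is given a distribution $P$ from a known class and emits a prefix-free codeword $W$. Using only $W$ and private randomness, a decoder must produce $X_1,\dots,X_n$ that are exactly i.i.d. with law $P$. Using run-length coding and the dyadic decomposition of Li and El Gamal [2], Choi and Li achieved sublinear expected length for four classes. They left lower bounds open.

Kobus, Tung and Gündüz [3] studied the version with common randomness, where the cost is governed by the redundancy of universal source coding. Redundancy is also a lower bound without common randomness. For related classes, the known redundancy lower bounds are of order $n^{1/(1+\lambda)}$ for the envelope $x^{-1-\lambda}$ [4], asymptotic to $\frac1{4\lambda}\ln^2n$ for the envelope $e^{-\lambda x}$ [5], and roughly $n^{1/3}$ for monotone distributions [6].

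Generating random variables at several terminals from one message goes back to Wyner [7]. The exact version was studied in [8], [9], and a version with a broadcasting coordinator in [10]. There, the number of terminals is fixed and all of them know the target law. Egger et al. [11] considered a target known only to the encoder, with shared randomness and approximate samples.

This paper asks how far the bounds of [1] can be lowered, as a function of the number $m$ of outputs that may be generated jointly. The codeword is broadcast to $n/m$ decoders that cannot communicate. The setting of [1] is $m=n$. When $m=1$, no shuffle is possible. The table gives our results for $m=1$. They hold for every $\lambda>0$, whereas the power law bounds of [1] need $\lambda>1$.

| Class | Upper bound in [1], $m=n$ | Optimal length, $m=1$, up to a factor $1+o(1)$ |
|---|---|---|
| Integers, tail $\le cx^{-\lambda}$ | $O(n^{1/\lambda}\ln n)$ | $\frac{(1+\lambda)^2}{\lambda}(c\lambda n\ln n)^{1/(1+\lambda)}$ |
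| Integers, tail $\le ce^{-\lambda x}$ | $\frac{13(2\lambda+1)c}{\lambda\ln 2}\ln^2(n+1)$ | $\frac1{2\lambda}\ln^2n$ |
| Non-increasing pdf $\le B$ on $[0,1]$ | $O(\sqrt n\ln n)$ | $J\sqrt{2n\ln n}$ |
| Non-increasing pdf $\le B$, tail $\le cx^{-\lambda}$ | $O(\max(n^{1/\lambda},\sqrt n)\ln n)$ | $J\sqrt{2n\ln n}$ |

One decoder can imitate many, so our upper bounds improve those of [1] in the original setting. The lower bounds in the table are for separate decoders only. For the pdf classes we also locate the point where joint decoding starts to matter. The exponent $1/2$ cannot be improved when $m\le n^{1/2-\epsilon}$, and it can when $m\ge n^{1/2+\epsilon}$.

For small $m$, the problem reduces to one-sided lossy compression of $P$. The encoder describes a measure $g\le P$ and pays for every output that comes from $P-g$. Splitting off such a remainder is a known way to obtain exact schemes [8], [9], [12]. Our main step is a converse: every exact scheme implicitly describes such a $g$, and pays the same price for the remainder.

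Section II proves both directions of this reduction. Section III treats distributions over positive integers. Sections IV and V treat non-increasing pdfs for small and large $m$, respectively.

Information is measured in nats, so the length $L(W)$ is $\ln 2$ times the number of bits. We write $|h|$ for the total mass of a nonnegative vector or measure, $[a:b]=[a,b]\cap\mathbb Z$, and $\ln^+=\max(\ln,0)$. Implied constants may depend on the class and on fixed auxiliary parameters, but not on $n$, $m$ or $P$. We take $n$ to be large.

## II. Reduction to lossy compression

**Definition 1.** Let $n=km$. An *$(n,m)$ scheme* for a class $\mathcal P$ consists of:

1. An encoder, which is a Markov kernel from $P\in\mathcal P$ to a word $W$ of a fixed prefix-free code.
2. Decoders $i\in[1:k]$. Decoder $i$ draws a block of $m$ outputs from a law $Q_{W,i}$ depending only on $W$ and $i$. The blocks are conditionally independent given $W$.

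For every $P\in\mathcal P$, the $n$ outputs must be i.i.d. with law $P$. Let $L^*_{n,m}(\mathcal P)$ be the infimum of $\sup_P\mathbf E L(W)$ over all such schemes.

The following lemma extracts from $W$ an estimate of $P(A)$ that is almost a lower bound. Let $d(q,p)=q\ln(q/p)-q+p\ge0$.

**Lemma 2.** *Fix a scheme, a distribution $P$ and a set $A$. Let $0<\theta\le1/4$ and $\tau=\theta/m$, and suppose $p=P(A)\le\bar p\le\tau$. Let $q_i$ be the conditional probability, given $W$, that a uniformly chosen output of decoder $i$ lies in $A$. Put*
$$g=\frac1k\sum_{i}\min(q_i,\tau),\qquad \Delta=m\sum_i\mathbf E\,d(q_i,p).$$
*Then*
$$n\,\mathbf E(g-p)^+\le\sqrt\theta\,(1+2\Delta),\qquad n\ln(\tau/\bar p)\,\mathbf E(p-g)\le\Delta .$$

*Proof.* We may assume $p>0$. Choose one output uniformly from each decoder, and let $Z_i$ indicate that it lies in $A$. The $Z_i$ are independent with mean $p$. They are also conditionally independent given $W$, with means $q_i$. Hence, for every $s$,
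$$\mathbf E\prod_i\big(1+s(q_i-p)\big)=\mathbf E\prod_i\big(1+s(Z_i-p)\big)=1.$$

Take $s=m/\sqrt\theta$, so that $sp\le s\tau=\sqrt\theta\le1/2$. Put $v_i=\min(q_i,\tau)-p$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the variable $Y=s\sum v_i-s^2\sum v_i^2$ satisfies $\mathbf Ee^Y\le1$. Thus $\mathbf EY^+\le1$.

The function $d(\cdot,p)$ has its minimum $0$ at $p$, has second derivative at least $1/\tau$ on $(0,\tau]$, and increases beyond $\tau$. So $v_i^2\le2\tau d(q_i,p)$, and
$$n\,\mathbf E(g-p)^+=m\,\mathbf E\Big(\sum_i v_i\Big)^+\le \frac ms+2s\tau\Delta=\sqrt\theta\,(1+2\Delta).$$

For the second bound, $\mathbf Eq_i=p$ gives $n\mathbf E(p-g)=m\sum_i\mathbf E(q_i-\tau)^+$. By convexity, $d(q,p)\ge(q-\tau)^+\ln(\tau/p)$. ∎

This gives a lower bound in terms of a volume.

**Theorem 3.** *Let $A_1,\dots,A_K$ be disjoint sets and write $p=(P(A_x))_{x\le K}$. Let $\nu$ be a finite nonzero measure on $\mathcal P$ under which all $p_x\le\bar p$. Put $\theta=(\ln n)^{-16}$ and let*
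$$0<N\le n\min\Big(\ln n,\ \ln\frac{\theta}{m\bar p}\Big).$$
*Suppose that, for every $g\in[0,\infty)^K$,*
$$\int\mathbf 1\{p\ge g\}\,e^{-N|p-g|}\,d\nu\le\Gamma. \tag{1}$$
*Then*
$$\Big(1+\frac4{\ln^2n}\Big)L^*_{n,m}(\mathcal P)\ge\ln\frac{|\nu|}{\Gamma}-\frac{4K}{\ln^2n}.$$

*Proof.* Take a scheme with worst-case expected length $L<\infty$, and draw $P$ from $\nu/|\nu|$. Then
$$I(P;W)+H(W|P)=H(W)\le L.$$

Let $g_x$ and $\Delta_x$ be the quantities of Lemma 2 for $A_x$. Note that $g_x$ is a function of $W$ alone. For fixed $P$, the outputs are independent, so
$$H(W)\ge I(W;X_1,\dots,X_n)\ge\sum_lI(W;X_l)\ge\sum_x\Delta_x.$$
The last step uses convexity of relative entropy within each block, data processing, and $d\ge0$. Averaging over $P$ gives $\sum_x\mathbf E\Delta_x\le H(W|P)\le L$.

We now correct the overshoots. Let $\eta=\theta^{1/4}$ and
$$U_x=\big\lfloor n(g_x-p_x)^+/\eta\big\rfloor,\qquad G_x=\big(g_x-\eta(U_x+1)/n\big)^+ .$$
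Then $0\le G\le p$, and Lemma 2 gives $\sum_x\mathbf EU_x\le\eta(K+2L)$.

A nonnegative integer variable with mean $u$ has entropy at most $\ln(1+u)+u\ln(1+1/u)\le2\sqrt u$. By the Cauchy–Schwarz inequality,
$$I(P;G)\le I(P;W)+H(U)\le I(P;W)+2\sqrt\eta\,(K+L).$$
The second bound of Lemma 2 gives
$$N\,\mathbf E|p-G|\le H(W|P)+2\eta(K+L)\ln n.$$
Adding these, $I(P;G)+N\mathbf E|p-G|\le L+4(K+L)/\ln^2n$.

Finally, the law of $P$ given $G$ is concentrated on $\{p\ge G\}$. The Donsker–Varadhan inequality and (1) therefore give $I(P;G)+N\mathbf E|p-G|\ge\ln(|\nu|/\Gamma)$. ∎

We turn to achievability on a finite alphabet $\mathcal X$. We first recall the splitting technique of [8], [9].

**Lemma 4.** *For each word $w$ of a prefix-free code, let $Q_w$ be a product of $k$ sub-probability measures on $\mathcal X^m$. Suppose that weights $a_w\ge0$, depending on $P$, satisfy $\sum_wa_wQ_w\le P^n$, with missing mass $\epsilon$. Then there is an $(n,m)$ scheme with expected length at most*
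$$\sum_wa_w|Q_w|L(w)+\epsilon n\ln|\mathcal X|+O(1).$$

*Proof.* With probability $a_w|Q_w|$, send $0$ followed by $w$, and let the decoders sample from the normalized factors of $Q_w$. Otherwise, send $1$ followed by a whole output sequence, drawn from the normalized remainder. ∎

The next theorem turns any randomized lower approximation into a scheme. Its random coding step is a one-shot form of the covering argument of Yu and Tan [9].

**Theorem 5.** *Let $\mathcal H$ be a finite set of nonzero vectors in $[0,\infty)^{\mathcal X}$, with $|\mathcal X|+\ln|\mathcal H|\le n^{O(1)}$, and write $P_h=h/|h|$. Suppose we are given:*

- *for each $h\in\mathcal H$, the law $\kappa_h$ of a random vector $g$ with $0\le g\le h$, and remainder $r=h-g$;*
- *a probability measure $\mu$ on $[0,\infty)^{\mathcal X}$ and a vector $b\in(0,\infty)^{\mathcal X}$;*
- *a number $t\ge 1$ such that, under each $P_h^n$, with probability at least $1-1/n$ no block contains any symbol more than $t$ times.*

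*Then some $(n,m)$ scheme for $\{P_h\}$ satisfies, for every $h$,*
$$\mathbf EL(W)\le D(\kappa_h\|\mu)+|b|+\frac n{|h|}\sum_x\mathbf E\Big[r_x\ln^+\frac{etn\,r_x}{m\,b_xh_x}\Big]+O(\ln n). \tag{2}$$

*Proof.* We may discard every $h$ for which the right side exceeds $n\ln|\mathcal X|$, since for these the encoder can send all the outputs.

Let $V=(g,Y_1,\dots,Y_n)$, where $Y_l\in\mathcal X\cup\{*\}$. Define two laws for $V$.

- Under $\tilde\kappa_h$, we have $g\sim\kappa_h$. Given $g$, the $Y_l$ are i.i.d., equal to $x$ with probability $r_x/|h|$ and to $*$ otherwise.
- Under $\tilde\mu$, we have $g\sim\mu$. Independently, the $Y_l$ are i.i.d., equal to $x$ with probability $b_x/(n+|b|)$ and to $*$ otherwise.

Given $V$, replace each $*$ by an independent draw from $g/|g|$ (any fixed law if $g=0$), and shuffle each block separately. Under $\tilde\kappa_h$, the result has law $P_h^n$. Let $Q_V$ be its conditional law given $V$, restricted to the set $\mathcal T$ of sequences in which no block contains a symbol more than $t$ times. This measure is a product over the blocks and does not depend on $h$.

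The likelihood ratio, which we take to be zero unless $g\le h$, is
$$\Lambda_h(V)=\frac{d\tilde\kappa_h}{d\tilde\mu}=\frac{d\kappa_h}{d\mu}(g)\Big(1+\frac{|b|}n\Big)^n\prod_{Y_l=*}\frac{|g|}{|h|}\prod_{Y_l\ne*}\frac{n\,r_{Y_l}}{b_{Y_l}|h|}.$$
Fix a sequence in $\mathcal T$, and consider a block with $s$ labels other than $*$. The shuffle places all of them on matching symbols with probability at most
$$\frac{t^s}{m(m-1)\cdots(m-s+1)}\le\Big(\frac{et}m\Big)^s.$$
Using $g\le h$ at the other positions, we obtain
$$\Lambda_h(V)Q_V\le e^{\ell_h(V)}P_h^n,\qquad \ell_h(V)=\ln^+\frac{d\kappa_h}{d\mu}(g)+|b|+\sum_{Y_l\ne*}\ln^+\frac{etn\,r_{Y_l}}{m\,b_{Y_l}h_{Y_l}}. \tag{3}$$
Under $\tilde\kappa_h$, the mean of $\ell_h$ exceeds the sum of the first three terms of (2) by at most $1$.

For each integer $j\ge1$, put
$$\epsilon_j=\frac1{nj^3},\qquad M_j=\big\lceil3e^j\epsilon_j^{-2}\ln(4j^2|\mathcal H||\mathcal X|^n)\big\rceil.$$
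Draw $V_{j,1},\dots,V_{j,M_j}$ independently from $\tilde\mu$, and set
$$F_{h,j}=\frac1{M_j}\sum_{i}\mathbf 1\{\lceil\ell_h(V_{j,i})\rceil=j\}\,\Lambda_h(V_{j,i})\,Q_{V_{j,i}}.$$
The expectations $\bar F_{h,j}$ sum over $j$ to the restriction of $P_h^n$ to $\mathcal T$.

By (3), $F_{h,j}$ vanishes wherever $P_h^n$ does. At any other sequence, $F_{h,j}/P_h^n$ is an average of i.i.d. variables in $[0,e^j]$ with mean at most $1$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon_j$ with probability at most $2\exp(-M_j\epsilon_j^2e^{-j}/3)$. These probabilities sum, over all $h$, $j$ and sequences, to at most $\sum_j1/(2j^2)<1$. So we can fix codebooks with
$$\bar F_{h,j}-\epsilon_jP_h^n\le F_{h,j}\le\bar F_{h,j}+\epsilon_jP_h^n\qquad\text{for all }h,j.$$

Apply Lemma 4 to $(1+2/n)^{-1}\sum_jF_{h,j}\le P_h^n$, whose missing mass is at most $5/n$. The pair $(j,i)$ can be encoded with length $j+O(\ln(jn))$. Level $j$ is used with probability at most $\tilde\kappa_h(\lceil\ell_h\rceil=j)+\epsilon_j$. Summing over $j$, and applying Jensen's inequality to $\ln j$, gives (2). ∎

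To reach a finite set $\mathcal H$, we will round $P$ down to a measure $h$ and simulate $P_h$. The encoder then selects each output independently with probability $1-|h|$. For each selected output, it sends a *correction*, which names that output and makes its decoder replace it by a sample of $(P-h)/(1-|h|)$. The corrected outputs are i.i.d. with law $P$.

## III. $P$ is a distribution over positive integers

In this section $m=1$. Fix $c,\lambda>0$. Let $\mathcal P_{\rm pow}$ and $\mathcal P_{\rm exp}$ be the classes of distributions over positive integers with $P(X>x)\le cx^{-\lambda}$ and $P(X>x)\le ce^{-\lambda x}$, respectively, for all integers $x\ge1$.

The scheme uses the one-sided test channel for an exponential source, due to Verdú [13].

**Definition 6.** For $\mathcal P_{\rm pow}$, let $u_x=c\lambda x^{-1-\lambda}$ and $\mathcal X=[1:\lceil n^{1/\lambda}\rceil]$. For $\mathcal P_{\rm exp}$, let $u_x=e^{-\lambda x}$ and $\mathcal X=[1:n]$. Put $N=n\ln(en\ln n)$, and let $K$ be the largest $x$ with $Nu_x>1$.

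1. For $x\in\mathcal X$, round $P(\{x\})$ down to a multiple $h_x$ of $1/(n|\mathcal X|)$.
2. For $x\le K$, let $g_x=(h_x-E_x)^+$, where the $E_x$ are independent exponential variables with rates $N_x=N-1/u_x$. For $x>K$, let $g_x=0$.
3. Let $\mu$ be the product measure whose $x$-th factor, for $x\le K$, has density $e^{-g/u_x}/(Nu_x)$ with respect to $\delta_0+N_x\,dg$. The other factors are the point mass $\delta_0$.
4. Apply Theorem 5 with $t=1$ and $b_x=\min(1,K^2/x^2)/\ln n$. Send the corrections in the Elias gamma code.

The tail bound shows that $1-|h|=O(1/n)$ and that the corrections cost $O(\ln n)$. For $x\le K$, the variable $g_x$ has density $\mathbf 1\{g\le h_x\}e^{-N_x(h_x-g)}$ with respect to $\delta_0+N_x\,dg$. Hence
$$D(\kappa_h\|\mu)=\sum_{x\le K}\Big(\ln(Nu_x)+\frac{h_x}{u_x}-N\,\mathbf Er_x\Big).$$

Since $r\le h$, the third term of (2) is at most $\sum_x\mathbf Er_x\,(N+2n\ln^+(x/K))+O(\ln n)$. The terms $N\mathbf Er_x$ with $x\le K$ cancel, so that, with $X\sim P$,
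$$\mathbf EL(W)\le\sum_{x\le K}\ln(Nu_x)+\mathbf E\min\Big(\frac1{u_X},N\Big)+2n\,\mathbf E\ln^+\frac XK+O\Big(\frac K{\ln n}+\ln n\Big). \tag{4}$$
Summation by parts gives
$$\mathbf E\min\Big(\frac1{u_X},N\Big)\le\frac1{u_1}+\sum_{x\le K}\Big(\frac1{u_{x+1}}-\frac1{u_x}\Big)P(X>x),\qquad \mathbf E\ln^+\frac XK\le\sum_{x\ge K}\frac{P(X>x)}x. \tag{5}$$

**Theorem 7.** *For all $c,\lambda>0$,*
$$L^*_{n,1}(\mathcal P_{\rm pow})\sim\frac{(1+\lambda)^2}{\lambda}\,(c\lambda n\ln n)^{1/(1+\lambda)}.$$

*Proof.* In Definition 6 we have $K\sim(c\lambda n\ln n)^{1/(1+\lambda)}$. The first term of (4) is $(1+\lambda+o(1))K$. By (5), the second is at most $(\frac{1+\lambda}\lambda+o(1))K$, and the third is $O(nK^{-\lambda})=o(K)$. This proves the upper bound.

For the lower bound, we use Theorem 3 with $\bar p=(\ln n)/n$ and $N=n(\ln n-17\ln\ln n)$. Fix $0<c'<c$ and $0<\epsilon<1$. Put $u_x=c'\lambda x^{-1-\lambda}$ and $K_0=(c'\lambda N)^{1/(1+\lambda)}$.

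The sets $A_x$ are the singletons in $[\epsilon K_0:K_0/\epsilon]$. Give them independent exponential masses $p_x$ with means $u_x=\Theta(1/N)$, and put the remaining mass on $1$. Define
$$\gamma_x=\begin{cases}\ln(Nu_x)+p_x/u_x,&x\le K_0,\\ Np_x,&x>K_0.\end{cases}$$
For $g\ge0$, the expectation $\mathbf E[\mathbf 1\{p_x\ge g\}e^{\gamma_x-N(p_x-g)}]$ equals $1$ when $x\le K_0$. It equals $e^{(N-1/u_x)g}\le1$ when $x>K_0$.

The following events hold with probability tending to one.

- All $p_x\le\bar p$, by a union bound.
- The masses define a member of $\mathcal P_{\rm pow}$. Indeed, the mean of $\sum_{x>y}p_x$ is at most $c'y^{-\lambda}$, which leaves slack $\Omega(K_0/N)$ for $y\le K_0/\epsilon$. By Kolmogorov's inequality, the largest deviation is of order $\sqrt{K_0}/N$. The total $\sum_xp_x$ is $o(1)$.
- $\sum_x\gamma_x\ge(1-\epsilon)\sum_x\mathbf E\gamma_x$, by Chebyshev's inequality.

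Let $\nu$ be the law of the masses, restricted to these events and weighted by $\exp\sum_x\gamma_x$. Then (1) holds with $\Gamma=1$, and
$$\ln|\nu|\ge(1-\epsilon-o(1))K_0\Big[\int_\epsilon^1\Big(1+(1+\lambda)\ln\frac1s\Big)ds+\int_1^{1/\epsilon}s^{-1-\lambda}ds\Big].$$
As $\epsilon\to0$, the bracket tends to $2+\lambda+1/\lambda=(1+\lambda)^2/\lambda$. Apply Theorem 3, and let $\epsilon\to0$ and $c'\to c$. ∎

**Theorem 8.** *For all $c,\lambda>0$,*
$$L^*_{n,1}(\mathcal P_{\rm exp})=\frac{\ln^2n}{2\lambda}+O(\ln n\ln\ln n).$$

*Proof.* The first term of (4) is at most $\ln^2N/(2\lambda)$. By (5), the other terms are $O(\ln n)$.

For the lower bound, use Theorem 3 with $N=n$ and $\bar p=\theta/e$. Let $u_x=c(1-e^{-\lambda})e^{-\lambda x}$, and take the singletons $x\ge2$ with $1/n\le u_x\le\bar p$. Any masses $p_x\in[0,u_x]$, with the rest placed on $1$, define a member of $\mathcal P_{\rm exp}$. Let $\nu=\prod_x(n\,dp_x)$ on this box. Then (1) holds with $\Gamma=1$, and
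$$\ln|\nu|=\sum_x\ln(nu_x)=\frac{\ln^2(n\bar p)}{2\lambda}+O(\ln n).$$
Since $\ln(n\bar p)=\ln n-O(\ln\ln n)$, the claim follows. ∎

## IV. $P$ has a non-increasing pdf and $m$ is small

Fix $B>1$ and a function $T$ on $[1,\infty)$ with $0\le T(x)\le cx^{-\lambda}$ for some $c,\lambda>0$. Let $\mathcal M$ be the class of non-increasing pdfs $f$ on $[0,\infty)$ with $f\le B$ and $\int_x^\infty f\le T(x)$ for all $x\ge1$. The choices $T=0$ and $T(x)=cx^{-\lambda}$ give the two classes of [1], with $f(0)\le B$.

Monotonicity gives $f(x)\le C_0x^{-1-\lambda}$ for a constant $C_0$. By the Cauchy–Schwarz inequality on $[0,1]$ and on each $[2^j,2^{j+1}]$, the quantity
$$J=\sup_{f\in\mathcal M}\int_0^\infty\sqrt{-f'(x)}\,dx$$
is finite. It is positive because $B>1$.

**Theorem 9.** *Fix $\alpha<1/2$. Uniformly over divisors $m\le n^\alpha$ of $n$,*
$$L^*_{n,m}(\mathcal M)\sim J\sqrt{2n\ln(n/m^2)}.$$

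**Example 10.** Take $T=0$. For every $u>-1$,
$$\Big(\int_0^1\sqrt{-f'}\Big)^2\le\int_0^1(1+ux)(-f')\,dx\int_0^1\frac{dx}{1+ux}\le(B+u)\frac{\ln(1+u)}u.$$
Equality holds for $f(x)=B(1-x)/(1+ux)$, with $u$ chosen so that $\int f=1$. Hence
$$J^2=\min_{u>-1}\,(B+u)\frac{\ln(1+u)}u.$$
As $B\to\infty$ we have $J\sim\sqrt{\ln B}$, whereas the bound of [1] contains the factor $\sqrt B$. For $B=2$, the maximizer is $2-2x$, the example used in [1], and $L^*_{n,1}(\mathcal M)\sim2\sqrt{n\ln n}$.

We need two lemmas before proving the theorem. The first rounds $f$, using the dyadic decomposition of [1], [2] for the corrections.

**Lemma 11.** *Let $\delta=2^{-s}\in[1/(2n),n^{-1/2}]$, and let $R_n$ be the least power of two above $n^{1/\lambda}$. For $x\in\mathcal X=[1:R_n/\delta]$, let $h_x$ be $\delta f(x\delta)$ rounded down to a multiple of $1/(n|\mathcal X|)$. Then $1-|h|=O(\delta)$. Any scheme for the resulting class $\{P_h\}$ gives a scheme for $\mathcal M$ at an extra cost of $O(n\delta\ln n)$.*

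*Proof.* A decoder turns the symbol $x$ into a uniform point of the cell $A_x=[(x-1)\delta,x\delta)$. Let $\bar h$ equal $h_x/\delta$ on $A_x$, and $0$ from $R_n$ on.

On each dyadic interval of length $2^{-j}$, let $f_j$ equal the value of $f$ at the right endpoint. Then $\int(f-f_j)\le B2^{-j}$, and almost everywhere
$$f-\bar h=(f_s-\bar h)+\sum_{j>s}(f_j-f_{j-1}).$$
The term of level $j\ge s$ is nonnegative, has mass $O(2^{-j})$, and is constant on dyadic intervals of length $2^{-j}$.

A correction therefore only needs to name a dyadic interval, on which the decoder samples uniformly. An interval of level $j$ at position $y$ costs $O(\ln n+j+\ln(2+y))$. We have $\sum_{j\ge s}j2^{-j}=O(\delta\ln n)$ and $\int_{R_n}^\infty f(y)\ln(2+y)\,dy=O(n^{-1}\ln n)$. The claim follows. ∎

Consider a box in the plane of width $a$ and height $\beta$. A *staircase* is a finite set $S$ of points in the box with increasing abscissae and decreasing ordinates. Let $S^\downarrow$ be the set of points of the box that are coordinatewise at most some point of $S$. Define $S^\uparrow$ in the same way with "at least". For $N>0$, let $\omega$ be the measure on staircases that equals $N^s$ times Lebesgue measure on those with $s$ points.

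The next lemma is standard. The counting, and the functional $\int\sqrt{|f'|}$, are familiar from longest monotone subsequences [14], [15]. The staircase of extreme points is the monotone boundary estimator studied in [16].

**Lemma 12.** *With $z=\sqrt{Na\beta}$, we have $2z-O(\ln(2+z))\le\ln|\omega|\le2z$. For a Poisson process of intensity $N$ on a measurable subset $U$ of the box, the set of maximal points has density*
$$\mathbf 1\{S\subseteq U\}\exp\big(-N\operatorname{area}(U\setminus S^\downarrow)\big)$$
*with respect to $\omega$. The same holds for the minimal points, with $S^\uparrow$.*

*Proof.* We have $|\omega|=\sum_sz^{2s}/(s!)^2\le e^{2z}$, and the term $s=\lfloor z\rfloor$ gives the lower bound. A staircase contained in the process is its set of maximal points exactly when $U\setminus S^\downarrow$ contains no point. The density follows from the Mecke formula. ∎

We will also use the following observation. If $f\in\mathcal M$ and $v$ is non-increasing, then
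$$0\le v\le(1-\epsilon)f,\quad \int v\ge1-\epsilon B\quad\Longrightarrow\quad v+\Big(1-\int v\Big)\mathbf 1_{[0,1)}\in\mathcal M. \tag{6}$$

*Proof of Theorem 9.* Put $N_0=n\ln(\sqrt n/m)=\Theta(n\ln n)$. We must show that $L^*_{n,m}\sim2J\sqrt{N_0}$.

Let $\delta$ be the power of two with $1\le\delta\sqrt n\ln n<2$. Fix $0<\epsilon<1$. Fix powers of two $a\le1$ and $R\ge2$ such that
$$2aB+cR^{-\lambda}<\epsilon(B-1). \tag{7}$$

*Upper bound.* Apply Lemma 11, at a cost of $O(\sqrt n)$. Cover the graph of $\bar h$ on $[0,R)$ by the boxes
$$[(j-1)a,ja)\times[\bar h(ja),\bar h((j-1)a)],\qquad j\in[1:R/a],$$
and call their heights $\beta_j$. Cover the graph on $[R,R_n)$ by the boxes $[2^iR,2^{i+1}R)\times[0,C_0(2^iR)^{-1-\lambda}]$. Fix $\eta>0$. Call a box *good* if it is of the first kind and $\bar h(ja)\ge\eta$.

In Theorem 5 take $t=\lceil\ln n\rceil$. This is allowed because $k|\mathcal X|(2mB\delta)^t\le1/n$. Let $b_x=1/\ln n$ for cells in $[0,R)$, and $b_x=1/|\mathcal X|$ elsewhere, so that $|b|=O(\sqrt n)$. With $h_*=\min_{h}|h|=1-o(1)$, put
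$$N_1=\frac n{h_*}\ln\frac{et\ln n}{m\delta\eta}\sim N_0,\qquad N_2=\frac n{h_*}\ln(etn|\mathcal X|)\le C_1N_0.$$
Here $C_1$ depends only on $\alpha$ and $\lambda$.

A cell in a good box has $h_x\ge\delta\eta$. Since $u\ln^+u\le u^2$, it contributes at most $N_1\mathbf Er_x+2\mathbf E(nr_x)^2$ to the third term of (2). Any other cell contributes at most $N_2\mathbf Er_x$, because $r_x\le h_x$.

We now define $\kappa_h$. In each box, let $U$ be the part below the graph of $\bar h$. Draw a Poisson process on $U$, with intensity $N=N_1$ if the box is good and $N=N_2$ otherwise. Let $S$ be its set of maximal points. Let $\bar g$ be the upper boundary of $S^\downarrow$, taken to be the bottom of the box where $S^\downarrow$ has no points. Set $g_x=\delta\sup_{A_x}\bar g$.

Since $\bar h$ is non-increasing and constant on cells, $g\le h$. In each box, $\sum_xr_x\le\operatorname{area}(U\setminus S^\downarrow)$. In a good box, $r_x>u$ forces a region of area $u$ at the top of the cell's column to be empty, so $\mathbf P(r_x>u)\le e^{-N_1u}$. The terms $2\mathbf E(nr_x)^2$ therefore sum to at most $4(R/\delta)(n/N_1)^2=O(\sqrt n)$.

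To define $\mu$, choose the list $(\bar h(ja))_{0\le j\le R/a}$ uniformly among its $n^{O(1)}$ possible values. This list determines the boxes and their intensities. Draw a staircase from $\omega/|\omega|$ independently in each box, and form $g$ as above. By data processing and Lemma 12,
$$D(\kappa_h\|\mu)\le O(\ln n)+\sum_{\rm boxes}\Big(\ln|\omega|-N\,\mathbf E\operatorname{area}(U\setminus S^\downarrow)\Big).$$
The area terms absorb the terms $N\mathbf Er_x$ in (2).

Among the boxes in $[0,R)$ that are not good, the first has height at most $B$, and the others have total height at most $\eta$. Hence, for a constant $C_2$ depending only on the class,
$$\mathbf EL(W)\le2\sqrt{N_1}\sum_j\sqrt{a\beta_j}+2\sqrt{N_2}\big(\sqrt{aB}+\sqrt{R\eta}+C_2R^{-\lambda/2}\big)+O(\sqrt n). \tag{8}$$

To bound the sum, let $v$ be piecewise linear on $[0,R-a]$ with $v(ja)=(1-\epsilon)\bar h((j+1)a)$, and zero afterwards. Then $v\le(1-\epsilon)f$ and $\int v\ge(1-\epsilon)(|h|-2aB-cR^{-\lambda})$. By (6) and (7),
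$$J\ge\int\sqrt{-v'}=\sqrt{1-\epsilon}\,\sum_{j\ge2}\sqrt{a\beta_j}.$$
The term $j=1$ is at most $\sqrt{aB}$. Divide (8) by $\sqrt{N_0}$ and let $n\to\infty$. Then let $a,\eta\to0$, then $R\to\infty$, and finally $\epsilon\to0$.

*Lower bound.* Fix $f\in\mathcal M$. We apply Theorem 3 to the $K=R/\delta$ cells $A_x$ of $[0,R)$, with $\bar p=B\delta$ and $N=n\ln(\theta/(m\bar p))\sim N_0$. Consider the boxes
$$[(j-1)a,ja)\times\big[(1-\epsilon)f((j+1)a),\,(1-\epsilon)f(ja)\big],\qquad j\in[1:R/a],$$
with heights $\beta_j$ and staircase measures $\omega_j$.

For staircases $S=(S_j)$, let $v_S$ be the lower boundary of $S_j^\uparrow$ in box $j$, taken to be the top of the box where $S_j^\uparrow$ has no points. Set $v_S=0$ on $[R,\infty)$. This function is non-increasing and at most $(1-\epsilon)f$. Its integral is at least $(1-\epsilon)(1-2aB-cR^{-\lambda})$. By (6) and (7),
$$f_S=v_S+z_S\mathbf 1_{[0,1)}\in\mathcal M,\qquad\text{where } z_S=1-\int v_S.$$

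Restrict $\prod_j\omega_j$ to the event $z_S\in[z,z+1/N]$, choosing $z$ so as to keep at least a fraction $1/(N+1)$ of the mass. Let $\nu$ be the image of this measure under $S\mapsto f_S$. Lemma 12 and the Cauchy–Schwarz inequality give
$$\ln|\nu|\ge2\sqrt N\sum_j\sqrt{a\beta_j}-O(\ln n)\ge2\sqrt{(1-\epsilon)N}\int_a^{R}\sqrt{-f'}-O(\ln n).$$

It remains to check (1). Given $g$, put $g_{K+1}=0$, and on $A_x$ define
$$\bar g=g_{x+1}/\delta-(z+1/N)\mathbf 1_{[0,1)}.$$
Suppose $p\ge g$. Since $f_S$ is non-increasing, $f_S\ge p_{x+1}/\delta$ on $A_x$ for $x<K$. Hence $v_S\ge\bar g$ on $[0,R)$, and
$$\int_0^R(v_S-\bar g)\le|p-g|+g_1+1/N\le|p-g|+B\delta+1/N.$$

Let $U_j$ be the part of box $j$ on or above the graph of $\bar g$. Then $S_j\subseteq U_j$, and $\sum_j\operatorname{area}(U_j\setminus S_j^\uparrow)$ is at most the integral above. Therefore
$$\mathbf 1\{p\ge g\}e^{-N|p-g|}\le e^{NB\delta+1}\prod_j\mathbf 1\{S_j\subseteq U_j\}\,e^{-N\operatorname{area}(U_j\setminus S_j^\uparrow)}.$$
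By Lemma 12, each factor of the product integrates to $1$ under $\omega_j$. So (1) holds with $\ln\Gamma=NB\delta+1=O(\sqrt n)$.

Since also $K/\ln^2n=O(\sqrt n)$, Theorem 3 gives
$$\liminf_{n\to\infty}\frac{L^*_{n,m}(\mathcal M)}{2\sqrt{N_0}}\ge\sqrt{1-\epsilon}\int_a^R\sqrt{-f'}.$$
Let $a\to0$, $R\to\infty$ and $\epsilon\to0$, and take the supremum over $f$. ∎

## V. $P$ has a non-increasing pdf and $m$ is large

In Section IV, each output drawn from the remainder costs about $\ln(\sqrt n/m)$. This price vanishes at $m=\sqrt n$, and beyond that point the exponent decreases.

**Theorem 13.** *For divisors $m\ge\sqrt n$ of $n$,*
$$\Omega\big((n^2/m)^{1/3}\big)\le L^*_{n,m}(\mathcal M)\le O\big((n^2/m)^{1/3}\ln^4n\big).$$

*Proof.* Let $K=\lceil(k^2m)^{1/3}\rceil$, and note that $k^2m=n^2/m$. Since $k\le m$, we have $k\le K\le m\le K^3$.

*Lower bound.* Put $\gamma=\min(B-1,1)/2$, and split $[0,1)$ into $K$ equal intervals. For $\sigma\in\{0,1\}^K$, let $f_\sigma$ take the values
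$$1+\gamma-(2j-1-\sigma_j)\gamma/K\qquad\text{and}\qquad1+\gamma-(2j-1+\sigma_j)\gamma/K$$
on the left and right halves of interval $j$. Then $f_\sigma\in\mathcal M$. The left half has probability $p_j+\sigma_j\xi\le1/K$, where $\xi=\gamma/(2K^2)$ and $p_j$ does not depend on $\sigma$.

We first find a test for $\sigma_j$. For every integer $t$,
$$\frac d{dp}\mathbf P(\mathrm{Bin}(m,p)>t)=m\,\mathbf P(\mathrm{Bin}(m-1,p)=t).$$
Let $p\in[p_j,p_j+\xi]$, and note that $m\xi\le\sqrt{m/K}$. By Chebyshev's inequality, $\mathrm{Bin}(m-1,p)$ is within $3\sqrt{m/K}$ of $(m-1)p_j$ with probability at least $3/4$. This window contains at most $7\sqrt{m/K}$ integers. Integrating over $p$ and averaging over the window, we find $t_j$ with
$$\mathbf P(\mathrm{Bin}(m,p_j+\xi)>t_j)-\mathbf P(\mathrm{Bin}(m,p_j)>t_j)\ge\frac\gamma{20}\sqrt{\frac m{K^3}}\ge\frac{\gamma}{60k}. \tag{9}$$

Take a scheme with worst-case expected length $L$, and let $\sigma$ be uniform. Let $Z_{ij}$ indicate that more than $t_j$ outputs of decoder $i$ lie in the left half of interval $j$. Put
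$$y_{ij}=\mathbf E[Z_{ij}|W]-\mathbf E[Z_{ij}|\sigma].$$

Multinomial counts are negatively associated [17]. In particular, given $\sigma$, we have $\mathbf E\prod_je^{s_jZ_{ij}}\le\prod_j\mathbf Ee^{s_jZ_{ij}}$ whenever all $s_j$ have the same sign. For such $s_j$, Hoeffding's lemma and the Donsker–Varadhan inequality give
$$D(Q_{W,i}\|P^m)\ge\sum_j\big(s_jy_{ij}-s_j^2/8\big).$$
Taking $s_j=4\max(y_{ij},0)$, then $s_j=4\min(y_{ij},0)$, and averaging, we get $\sum_jy_{ij}^2\le D(Q_{W,i}\|P^m)$.

For $i\ne i'$, conditional independence given $W$ yields $\mathbf E[y_{ij}y_{i'j}|\sigma]=\operatorname{Cov}(Z_{ij},Z_{i'j}|\sigma)=0$. Since the blocks are also independent given $\sigma$,
$$\sum_j\mathbf E\Big(\sum_iy_{ij}\Big)^2\le\sum_i\mathbf ED(Q_{W,i}\|P^m)\le H(W|\sigma)\le L.$$

By (9), thresholding $\sum_i\mathbf E[Z_{ij}|W]$ recovers $\sigma_j$ unless $|\sum_iy_{ij}|\ge\gamma/120$. So $\sigma$ can be estimated from $W$ with at most $(120/\gamma)^2L$ errors in expectation. If this bound exceeds $K/4$, then $L=\Omega(K)$. Otherwise, Fano's inequality gives $L\ge I(\sigma;W)=\Omega(K)$.

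*Upper bound.* Apply Lemma 11 with $\delta\le1/n$. The vector $h$ is non-increasing, and $|\mathcal X|$ is a power of two. Regard $\mathcal X$ as the leaves of a complete binary tree.

For an internal node $v$, let $j_v$ be its position from the left in its level, so that $P_h(v)\le1/j_v$. If its children have masses $p'\ge p''$, put $\rho_v=(p'-p'')/(p'+p'')$, with $0/0=0$.

When $p''>0$, we have $\rho_v\le\ln(p'/p'')$. Along a level, the masses are non-increasing and the nonzero ones are at least $n^{-O(1)}$. At most one node of the level has $p'>p''=0$. Summing over the $O(\ln n)$ levels,
$$\sum_v\rho_v=O(\ln^2n),\qquad\sum_v1/j_v=O(\ln^2n). \tag{10}$$

A block with law $P_h^m$ can be generated as follows. Start with $m$ points at the root. Of the $s$ points at $v$, send $\mathrm{Bin}(s,(1+\rho_v)/2)$ to the left child and the rest to the right child. Finally, shuffle the resulting symbols.

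Put $\zeta=1/(n^2|\mathcal X|)$, $t^2=2\ln(2/\zeta)$ and $s_v=6m/j_v+t^2$. By the Chernoff bound, with probability at least $1-1/n$ no block has more than $s_v$ points at any node $v$.

Let $D_s$ be the law of $Y\sim\mathrm{Bin}(s,1/2)$ conditioned on $|2Y-s|\le t\sqrt s$. This event has probability at least $1-\zeta$. On it,
$$(1+\rho)^Y(1-\rho)^{s-Y}\ge\big(1-s\rho^2-t\rho\sqrt s\big)^+\ge1-2t\rho\sqrt s.$$
Hence, with $\eta_v=2t\rho_v\sqrt{s_v}+\zeta$,
$$\mathrm{Bin}\big(s,(1+\rho_v)/2\big)\ge(1-\eta_v)D_s\qquad\text{for all }s\le s_v. \tag{11}$$

The encoder and the decoders treat node $v$ as follows.

1. If $k\eta_v\ge1$, the encoder announces $(v,\rho_v)$, and every decoder uses the true binomial law at $v$.
2. Otherwise, for each $i$ independently, it announces $(v,\rho_v,i)$ with probability $\eta_v$. A decoder that is named uses the normalized difference of the two sides of (11). The others use $D_s$.

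The choices at different nodes are independent. Given the list $w$ of announcements, let $Q_w$ be the output law, restricted to runs in which no count exceeds its bound $s_v$. It is a product over the decoders and depends only on $w$. Its average over $w$ is $P_h^n$ restricted to the same event. So Lemma 4 applies with missing mass at most $1/n$.

Each $\rho_v$ is a ratio of integers of size $n^{O(1)}$, so an announcement costs $O(\ln n)$. Using $\min(1,u)\le u^{2/3}$, the expected number of announcements is
$$\sum_v\min(1,k\eta_v)\le1+2kt^2\sum_v\rho_v+(24t^2k^2m)^{1/3}\sum_v\rho_v^{2/3}j_v^{-1/3}.$$
By Hölder's inequality and (10), this is $O(K\ln^3n)$. ∎

## VI. Conclusion and Discussion

All four bounds of [1] can be lowered even when each output is generated by a different decoder. In that setting, Theorems 7, 8 and 9 give the optimal lengths with their leading constants. For bounded non-increasing pdfs, the exponent $1/2$ remains optimal until a decoder generates about $\sqrt n$ outputs jointly.

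Several questions are not settled here. Theorem 13 leaves a polylogarithmic gap, and we have not described the transition just below $m=\sqrt n$. The lower bounds for the integer classes are proved only for $m=1$. Finally, the schemes that attain the sharp constants use random codebooks chosen for the class, whereas those of [1] are explicit. It would be useful to attain the same constants efficiently.
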